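# Polynomial-Time Identification of High-Rank Flagged and Guarded Linear Systems under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flagged linear system switches among the $2^k$ modes $A_0\pm A_1\pm\dots\pm A_k$ according to $k$ hidden binary flags. In a guarded linear system, the flags are signs of linear functions of the state. Identification is NP-hard for both classes, and the known general algorithms take time exponential in $k$ and in the dimension. We remove both exponentials when the data are persistently exciting and every nonzero linear combination of $A_1,\dots,A_k$ has high rank. The required rank is polynomial in $k$ and the excitation constants. It depends neither on the dimension nor on the conditioning of the matrices. The flags may follow any rule, including an adversarial one that sees the state. Under bounded adversarial noise, our algorithm recovers the flags at all but a prescribed fraction of the times. From noise-free data with randomly perturbed inputs, it recovers all flags and matrices exactly. The results cover generic systems with $2^{n^{\Omega(1)}}$ modes in dimension $n$, a single probed trajectory, and guarded systems. We also show that, with noise, the rank threshold must grow almost linearly in $k$.

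## 1 INTRODUCTION

Many hybrid systems consist of linear dynamics together with a few switches operated by discrete logic [1]. Their description is short, although the number of modes is exponential in the number of switches. One would like to identify them at a cost polynomial in the length of that description.

Berger, Narasimhamurthy and Sankaranarayanan [2] introduced two models in which this question is precise. A *flagged linear system* (FLS) maps an input $x_t\in\mathbb R^n$ to an output $y_t\approx(A_0+\sum_{i=1}^k q_{t,i}A_i)x_t\in\mathbb R^m$, with unobserved flags $q_{t,i}\in\{-1,1\}$. In a *guarded linear system* (GLS), $q_{t,i}=\operatorname{sign}(g_i^\top x_t)$ for unknown guards $g_i$.

*Example 1.1 (Network with Switched Link Groups).* Consider diffusion on an unknown weighted network in which each of $k$ switches controls its own group of links. This is an FLS, and $A_i$ is a multiple of the Laplacian of group $i$. Suppose that each group contains $r+1$ disjoint links whose endpoints are joined by no other switched link. Every nonzero combination of $A_1,\dots,A_k$ then has an invertible diagonal submatrix of order $r+1$. Its rank exceeds $r$, whatever the weights.

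It is proved in [2] that fitting an FLS or a GLS is NP-hard. A relaxed problem is solved there in time linear in the number $N$ of data points, but exponential in a polynomial of $k,m,n$. The authors name this exponential dependence as a limitation.

Our main contribution is an algorithm that is polynomial in $k$, $m$, $n$ and $N$ simultaneously. It shows that, on exciting data, the difficulty is confined to a low-rank part of the system. For *arbitrary* matrices, it recovers the active mode at most times, up to a few fixed output directions. If no combination of $A_1,\dots,A_k$ is nearly contained in those directions, it recovers the flags.

The starting point is that $y_tx_t^\top$ is a crude estimate of the active matrix. Its error is large in norm, but small against each fixed test matrix, even when the flags depend on $x_t$. A spectral step therefore finds the dominant high-rank part of the system. To reach the weaker parts, we rescale the residuals and repeat. Most of the work goes into ensuring that neither discarded data nor lost output directions accumulate over the rounds. The contributions are as follows:

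- We formulate deterministic excitation conditions and show that a rank condition is necessary (Sec. 2).
- We give the algorithm and prove its guarantees (Sec. 3).
- We verify the excitation conditions for smoothed inputs, for one trajectory and for guarded systems (Sec. 4).

The guarantees of [2] hold on every data set, whereas ours need excitation and high rank. In particular, we do not recover rank-one contact forces such as those of a cartpole. Our polynomials are large and have not been optimized.

### 1.1 Related Work

See [14] for a survey of hybrid system identification. Mixed-integer formulations [16] have worst-case cost exponential in $N$. Lauer's enumeration [13] has the dimension and the number of modes in the exponent. The algebraic method [20] uses polynomials whose degree is the number of modes. The counterexample-guided methods [2, 3] are exponential in the dimension. Block et al. [4] predict piecewise affine dynamics under smoothing, using an optimization oracle.

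For mixtures of linear regressions, Cao, Qi and Wang [6] recently obtained time polynomial in the dimension and the number of components, improving on [9]. They need no rank condition. However, their inputs are Gaussian and their labels are independent of the inputs, which excludes guards. Moreover, an FLS can have $2^k$ components. Ge et al. [12] learn multi-output ReLU networks, a class of rank-one guarded models, from symmetric inputs. Column-wise low-rank sensing [15] also estimates a subspace by a spectral step followed by refinement. There the measurements are independent of the unknowns, and the guarantees depend polynomially on a condition number. We know of no earlier algorithm that is polynomial in both the dimension and the number of flags under an unrestricted switching rule.

Several ingredients are borrowed. Our instruments play the role of the score functions in [17], but are computed from the data. We adapt the filter of [8], the outlier removal of [10] and the binary source separation method of [19]. The balancing step and its potential are modeled on operator scaling [11]. The role of rank has an algebraic antecedent: locally linearly dependent operators have a nontrivial combination of low rank [5].

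## 2 PROBLEM STATEMENT

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The symbol $\mathbb E$ always denotes a time average: $\mathbb E_Tf_t=\frac1N\sum_{t\in T}f_t$ for $T\subseteq[N]$, and $\mathbb E=\mathbb E_{[N]}$. The letter $C$ denotes absolute constants.

Let $K=k+1$. A *tuple* is an $m\times Kn$ matrix $B=[B_0|\cdots|B_k]$, and its norms and rank are those of this matrix. Put $B(p)=\sum_ip_iB_i$ and $B^*X=(\langle B_i,X\rangle)_i$. For two tuples, $B^*B'$ is the $K\times K$ matrix $(\langle B_i,B'_j\rangle)_{ij}$. The tuple $B\circ G$ is defined by $(B\circ G)(p)=B(Gp)$, so that $\|B\circ G\|\le\|B\|\|G\|$.

We count real arithmetic operations and take symmetric eigendecomposition as a primitive of polynomial cost. Convex programs need only be solved approximately.

### 2.1 Flagged Identification Problem

The data satisfy
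$$y_t=A(q_t)x_t+e_t,\qquad q_t\in\{1\}\times\{-1,1\}^k,\qquad \mathbb E|e_t|^2\le\sigma^2, \tag{1}$$
where $\sigma>0$ is known. The errors are otherwise arbitrary, so (1) covers the bounded errors of [2]. With $z_t=q_t\otimes x_t$, we have $A(q_t)x_t=Az_t$. We seek $A$ and the flags. Recovery is always understood up to permuting the flags and negating a flag together with its matrix.

### 2.2 Excitation and Rank

*Definition 2.1 (Exciting Inputs).* For $\kappa\ge1$, the inputs are *$\kappa$-exciting* if there exist *instruments* $u_t\in\mathbb R^n$ such that, with $\Xi_t=x_tu_t^\top-I$,
$$\mathbb Ex_tx_t^\top\preceq\kappa I,\qquad \mathbb Eu_tu_t^\top\preceq\kappa I,\qquad \mathbb E\langle\Xi_t,X\rangle^2\le\kappa\|X\|_F^2\quad\forall X\in\mathbb R^{n\times n}.$$

*Remark 1.* The instruments need not be observed. The last two conditions bound the spectral norms of matrices that are affine in $(u_t)$, namely those with rows $u_t$ and $\operatorname{vec}\Xi_t$. Semidefinite programming thus finds instruments with constant $2\kappa$ in polynomial time. Doubling $\kappa$, we treat them as known.

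*Definition 2.2 (Exciting Flags).* Let $0<\lambda\le1\le\ell$. A set of times is *large* if it omits at most $\lambda N/(2K)$ times. The flags are *$(\lambda,\ell)$-exciting* if:

- **(F1)** $\mathbb E\phi(q_t)\phi(q_t)^\top\succeq\lambda I$, where $\phi(q)=(1,(q_iq_j)_{0\le i<j\le k})$.
- **(F2)** $\Sigma_T:=\mathbb E_Tz_tz_t^\top\succeq e^{-\ell}I$ for every large $T$.

Condition (F1) says that the flags are far from obeying a nontrivial quadratic identity. It implies $\mathbb Eq_tq_t^\top\succeq\lambda I$, and hence $\mathbb E_Tq_tq_t^\top\succeq\frac\lambda2I$ for large $T$. Condition (F2) permits exponentially weak excitation. For smoothed inputs it follows from (F1), by Prop. 4.1.

*Definition 2.3 (Rank Margin).* Let
$$\mu_r=\min\{\|A(p)-X\|_F:\ p_0=0,\ |p|=1,\ \operatorname{rank}X\le r\}.$$

Thus $\mu_r>0$ exactly when every nontrivial combination of $A_1,\dots,A_k$ has rank above $r$. Matrices of rank at most $r$ form a variety of codimension $(m-r)(n-r)$. Hence $\mu_r>0$ for almost every tuple once $m,n\ge r+k$.

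### 2.3 Main Results

**Theorem 2.4.** *Let $\delta\in(0,1)$ and $r=\lceil(2K\kappa\ell/(\lambda\delta))^C\rceil$. Suppose that (1) holds with $\kappa$-exciting inputs and $(\lambda,\ell)$-exciting flags. Given the data and $k,\kappa,\lambda,\ell,\delta,\sigma$, the following can be computed in time polynomial in $N,m,n,r$ and $\log(2+\mathbb E|y_t|^2/\sigma^2)$.*

*(a) For any $A$: matrices $\hat M_t$ such that $\|P(\hat M_t-A(q_t))\|_F\le r\sigma$ at all but $\delta N$ times, for some fixed orthogonal projection $P$ with $\dim\ker P\le r$.*

*(b) If $\mu_r\ge r\sigma$: flag vectors $\hat q_t$ that equal $q_t$ at all but $\delta N$ times.*

*(c) If, in addition, $\mathbb E|v^\top z_t|\ge\chi|v|$ for all $v$, where $\chi\ge4\sqrt{K\kappa\delta}$: a tuple within Frobenius distance $6\sigma/\chi$ of $A$.*

*Part (a) is deterministic. Parts (b) and (c) succeed with probability at least $0.99$ over the algorithm's own randomness.*

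In the spirit of [18], call the inputs *smoothed* if $x_t=\xi_t+w_t$, where $w_t$ is standard Gaussian and independent of $\xi_1,\dots,\xi_t,w_1,\dots,w_{t-1}$. We assume that $|\xi_t|$ has fourth moment at most $R^4$, with $R\ge1$. An adaptive adversary may choose $\xi_t$, and neither $\xi_t$ nor $w_t$ is observed.

**Theorem 2.5.** *Let $r=\lceil(2K\kappa/\lambda)^C\rceil$, and fix $A$ with $\|A\|_F\le\gamma$ and $\mu_r\ge\mu>0$. Let the inputs be smoothed, $e_t=0$ and $N\ge(2nKR/\lambda)^C$. There is an algorithm that takes the data and $k,\kappa,\lambda,R,\gamma,\mu$, runs in time polynomial in $N,m,n,\log(\gamma/\mu)$, and has the following property outside an event of probability $0.05$. If $\|\mathbb E\xi_t\xi_t^\top\|\le\kappa$ and (F1) holds, then it returns $A$ and every $q_t$ exactly.*

### 2.4 Necessity of High Rank

**Proposition 2.6.** *Let $0<\sigma\le\frac12$, $N\ge k$ and $r+1\le k/(C\log(k/\sigma))$. There is an FLS with $\mu_r=1$ and data satisfying (1), with Gaussian inputs and independent uniform flags, for which no estimator recovers the flags at half of the times with probability $\frac12$.*

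*Proof.* Take $m=r+1$, $n=km$ and $A_0=0$, and let $A_i$ select the $i$th block of $m$ coordinates. All singular values of a unit combination equal $1$, so $\mu_r=1$. Obtain $y_t$ by rounding $A(q_t)x_t$ to a grid of mesh $\sigma/\sqrt m$. Each $y_t$ has entropy $O(m\log(k/\sigma))$, so the data carry $O(kN/C)$ bits of information about the flags.

A fixed answer is successful for at most $2^kk!\,2^N2^{kN/2}$ of the $2^{kN}$ flag sequences. By Fano's inequality, success with probability $\frac12$ requires $\Omega(kN)$ bits. This is impossible when $C$ is large. ∎

For large $N$ these data are exciting with constant $\kappa,\lambda$ and $\ell=O(k)$. Taking $\sigma=1/k$ shows that the threshold in Theorem 2.4(b) cannot be $o(k/\log k)$.

## 3 ALGORITHM

The algorithm maintains a tuple $B$, whose span approximates that of $A$, and a matrix $S$ that bounds the unexplained part of the output. Each round has three steps:

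1. Enlarge $S$ until $B$, measured in units of $S$, is spread over many output directions.
2. Estimate every active matrix, using $B$ to cancel most of the estimation error.
3. Extract a new $B$ from these estimates and a new $S$ from the residuals.

Divide the outputs by $\sigma$, so that $\sigma=1$. We may assume $m>K$, since otherwise (a) is trivial and (b) is vacuous. We may also decrease $\delta$ to at most $(\lambda/2K)^C$, and in particular assume $\delta\le\lambda/(20K^2)$. Put $\Lambda=2K\kappa\ell/(\lambda\delta)$ and write $a\lesssim b$ for $a\le\Lambda^Cb$. These exponents never depend on the round or on the parameters $\beta,d_0$ below, which are fixed last.

### 3.1 State of the Algorithm

The first lemma explains why the switching rule does not matter: its vectors $p_t$ are arbitrary.

**Lemma 3.1.** *Let $F$ be a tuple and $|p_t|\le b$ for $t\in T$. Then*
$$\mathbb E_T(F(p_t)x_t)(F(p_t)x_t)^\top\preceq b^2\kappa FF^\top, \tag{2}$$
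$$\mathbb E_T\langle F(p_t)\Xi_t,X\rangle^2\le b^2\kappa\|F\|^2\|X\|_F^2\quad\forall X. \tag{3}$$

*Proof.* By Cauchy–Schwarz, $(v^\top F(p_t)x_t)^2\le b^2\sum_i(v^\top F_ix_t)^2$ and $\langle F(p_t)\Xi_t,X\rangle^2\le b^2\sum_i\langle\Xi_t,F_i^\top X\rangle^2$. Average and apply Def. 2.1. ∎

State-dependent flags can leave some directions of $z_t$ almost unexcited. The next lemma, proved in Appendix A, controls these directions. Set
$$s=\frac{16K^4\kappa}{\lambda^2},\qquad \tau=\frac{\lambda^2}{16K\kappa},\qquad \alpha=\frac{\tau}{3K\kappa},\qquad \delta'=\frac{\delta}{2s\ell+2}.$$

**Lemma 3.2.** *There is a set $T_0$, omitting at most $\delta N/2$ times, such that $\Sigma_{T_0}$ has at most $s$ eigenvalues below $\tau$, and $\Sigma_T\succeq\alpha\Sigma_{T_0}$ whenever $T\subseteq T_0$ and $|T_0\setminus T|\le\delta'N$.*

We call such sets $T$ *typical*. They omit at most $\delta N$ times. The set $T_0$ is the same in all rounds and is used only in the analysis.

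*Definition 3.3 (Valid State).* A *state* is a pair $(S,B)$ consisting of an $m\times m$ matrix $S\succeq I$ and a tuple $B$. It is *valid* if, for some typical $T$ and some $G$ with $\|G\|\le2/\sqrt\lambda$,
$$\mathbb E_T\,(y_t-B(Gq_t)x_t)(y_t-B(Gq_t)x_t)^\top\preceq S-I.$$

With each state we associate
$$W=S^{-1/2},\qquad d=\operatorname{tr}(I-S^{-1}),\qquad \theta=\sqrt{1+d/\beta},$$
$$\Gamma=I+(WB)^*(WB),\qquad \bar B=(WB)\circ\Gamma^{-1/2},$$
where $\beta\ge40K\kappa/\delta'$. The number $d$ roughly counts the output directions not yet explained down to the noise level. Since $\bar B^*\bar B=I-\Gamma^{-1}$, the map $\bar B^*$ is a contraction and $\|\bar B\|_F^2\le K$.

Algo. 1 gives the main loop. Its initial state is valid. Its thresholds $\nu,\eta,\eta'$ have the form $\Lambda^C\theta$, with exponents supplied by the proofs below.

**Algorithm 1: Spectral Refinement**

```
Data: (x_t, y_t), instruments u_t, parameters β, d_0.
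1  (S, B) ← (I + E y_t y_tᵀ, 0)
2  repeat
3      S ← Balance(S, B)
4      (Z_t) ← Estimate(S, B)
5      U ← Filter((Z_t), ν);   c_t ← U* Z_t
6      ρ_t ← W y_t − U(c_t) x_t;   J ← {t : |ρ_t| ≤ η'}
7      if d ≤ d_0 then return Â = S^(1/2) U, (c_t), J
8      Q ← Whiten((c_t), η)
9      (S, B) ← (S', B') given by (6)
```

A valid state need not be close to $A$. It is, however, close to another system with the same flags that differs from $A$ by a matrix of low rank.

**Lemma 3.4.** *For a valid state there is a tuple $\tilde A=(WB)\circ G+D$ such that*
$$\|D\|\lesssim1,\qquad \|D\|_F^2\lesssim1+d,\qquad \operatorname{rank}(WA-\tilde A)\le s,$$
*and the vectors $v_t=Wy_t-\tilde A(q_t)x_t$ satisfy $\mathbb E_{T_0}|v_t|^2\lesssim1$.*

*Proof.* Let $F=W(A-B\circ G)$. Validity and Lemma 3.2 give
$$F\Sigma_{T_0}F^\top\preceq\tfrac2\alpha\,W(S-I+\mathbb Ee_te_t^\top)W.$$
The right side has norm at most $2/\alpha$ and trace at most $2(d+1)/\alpha$. Let $\Pi$ project onto the eigenvectors of $\Sigma_{T_0}$ with eigenvalues below $\tau$, and set $D=F(I-\Pi)$. Then $\tau DD^\top\preceq F\Sigma_{T_0}F^\top$, which gives both bounds on $D$.

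Next, $WA-\tilde A=F\Pi$ and $v_t=We_t+F\Pi z_t$. The matrix $F\Pi\Sigma_{T_0}\Pi F^\top$ has rank at most $s$ and norm at most $2/\alpha$. Hence $\mathbb E_{T_0}|F\Pi z_t|^2\le2s/\alpha$. ∎

### 3.2 Balancing a State

A state is *balanced* if $\|\bar B\|^2\le2/\beta$. The procedure Balance repeats the step
$$S\leftarrow S^+=S+\beta B(\Gamma^{-1}\otimes I)B^\top=S^{1/2}(I+\beta\bar B\bar B^\top)S^{1/2}.$$
It stops after the first step for which the new matrix $\Gamma^+$ satisfies $\det\Gamma^+\ge\frac12\det\Gamma$. We measure progress by
$$\Psi=\log\det S+2\beta K\log\det\Gamma\ \ge0.$$

**Proposition 3.5.** *Balance preserves validity and returns a balanced state. Its last step increases $\Psi$ by at most $\beta K$. Every other step decreases $\Psi$ by at least $1$.*

*Proof.* Increasing $S$ preserves validity and gives $\Gamma^+\preceq\Gamma$. Each step raises $\log\det S$ by at most $\beta\|\bar B\|_F^2\le\beta K$. A step other than the last therefore changes $\Psi$ by at most $\beta K(1-2\log2)\le-1$. At the last step, the determinant condition forces $\Gamma^+\succeq\Gamma/2$. Thus $B((\Gamma^+)^{-1}\otimes I)B^\top\preceq(2/\beta)S^+$, which says that the new state is balanced. ∎

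### 3.3 Estimating the Active Matrices

Define the $K\times K$ matrix $E_t$ by $E_ta=\bar B^*(\bar B(a)\Xi_t)$. The procedure Estimate sets
$$a_t=(I+E_t)^{-1}\bar B^*(Wy_tu_t^\top),\qquad Z_t=Wy_tu_t^\top-\bar B(a_t)\Xi_t.$$
If the inverse does not exist, it sets $Z_t=0$. Otherwise $a_t=\bar B^*Z_t$.

**Proposition 3.6.** *For a valid balanced state there is $T\subseteq T_0$, with $|T_0\setminus T|\le3\delta'N/5$, such that $Y_t=Z_t-\tilde A(q_t)$ satisfies*
$$\mathbb E_T\langle Y_t,X\rangle^2\le\nu^2\|X\|_F^2\quad\forall X,\qquad\text{where }\nu=\Lambda^C\theta. \tag{4}$$

*Proof.* We start from $T_0$ and apply Markov's inequality three times, each time discarding at most $\delta'N/5$ times. First we ensure $|v_t|\lesssim1$. Second, the entries of $E_t$ are $\langle\Xi_t,\bar B_i^\top\bar B_j\rangle$, so
$$\mathbb E\|E_t\|_F^2\le\kappa\|\bar B^\top\bar B\|_F^2\le2K\kappa/\beta\le\delta'/20.$$
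We can therefore ensure $\|E_t\|\le\frac12$.

Let $L=\tilde A-\bar B\circ(\bar B^*\tilde A)$. From $\tilde A=\bar B\circ(\Gamma^{1/2}G)+D$ and $\bar B^*\bar B=I-\Gamma^{-1}$, we obtain
$$L=D+\bar B\circ(\Gamma^{-1/2}G-\bar B^*D),\qquad \|L\|\le\|D\|+\sqrt{2/\beta}\,(\|G\|+\|D\|_F)\lesssim\theta.$$
Put $b_t=\bar B^*Y_t$. Substituting $Wy_tu_t^\top=\tilde A(q_t)(I+\Xi_t)+v_tu_t^\top$ and $a_t=\bar B^*\tilde A(q_t)+b_t$ gives
$$Y_t=Y_t^0-\bar B(b_t)\Xi_t,\qquad\text{where } Y_t^0=L(q_t)\Xi_t+v_tu_t^\top. \tag{5}$$
On the remaining set $T$, (3) and the bound $|v_t^\top Xu_t|\lesssim|Xu_t|$ give $\mathbb E_T\langle Y_t^0,X\rangle^2\lesssim\theta^2\|X\|_F^2$.

Applying $\bar B^*$ to (5) yields $(I+E_t)b_t=\bar B^*Y_t^0$. Hence $\mathbb E_T|b_t|^2\lesssim\theta^2$, and the third use of Markov's inequality ensures $|b_t|\lesssim\theta$. Now (3) bounds the term $\bar B(b_t)\Xi_t$ in (5) as well. ∎

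### 3.4 Updating the State

The set $T$ in (4) is unknown, and $Z_t$ is uncontrolled outside it. Two procedures deal with these outliers.

*Filter* starts with weights $\pi_t=1$. Let $l_1\ge l_2\ge\cdots$ and $X_1,X_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the quadratic form $X\mapsto\mathbb E\pi_t\langle Z_t,X\rangle^2$. If $l_{K+1}\le2\nu^2$, it returns $U=[X_1|\cdots|X_K]$. Otherwise it computes $h_t=\sum_{j\le K+1}\langle Z_t,X_j\rangle^2/l_j$, multiplies each $\pi_t$ by $1-h_t/\max_{\pi_j>0}h_j$, and repeats. Each pass sets a weight to zero, so there are at most $N$ updates.

**Lemma 3.7.** *If (4) holds and $T$ omits at most $\delta N$ times, then $H=U^*\tilde A$ satisfies $\|\tilde A(p)-U(Hp)\|_F\le4\nu|p|/\sqrt\lambda$ for all $p$.*

*Proof.* At an update, choose a unit $X\in\operatorname{span}(X_1,\dots,X_{K+1})$ orthogonal to all $\tilde A_i$. Then $V=\mathbb E\pi_t\langle Z_t,X\rangle^2>2\nu^2$, and $T$ contributes at most $\nu^2$ to $V$. By Cauchy–Schwarz, $h_t\ge\langle Z_t,X\rangle^2/V$. So the complement of $T$ contributes at least $\frac12$ to $\mathbb E\pi_th_t=K+1$. It follows that the total weight ever removed is at most $2(K+1)\delta N$, and at termination
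$$\mathbb E_T\pi_tq_tq_t^\top\succeq(\lambda-K(2K+3)\delta)I\succeq\tfrac\lambda2I.$$
For unit $X$ with $U^*X=0$, we then have
$$\tfrac\lambda2|\tilde A^*X|^2\le\mathbb E_T\pi_t\langle Z_t-Y_t,X\rangle^2\le6\nu^2.$$
Since $U(Hp)$ is the orthogonal projection of $\tilde A(p)$ onto the span of $U$, the claim follows. ∎

*Whiten* starts with $\mathcal R=[N]$ and sets $Q=\eta^2I+\mathbb E_{\mathcal R}c_tc_t^\top$. While some $t\in\mathcal R$ has $c_t^\top Q^{-1}c_t>9K/\lambda$, it deletes this $t$ and recomputes $Q$.

**Lemma 3.8.** *Suppose that $|c_t-Hq_t|\le\eta$ on a set $T$ omitting at most $\delta N$ times. Then no time of $T$ is deleted, and*
$$\tfrac\lambda4HH^\top\preceq Q\preceq6\eta^2I+4KHH^\top.$$

*Proof.* While $T\subseteq\mathcal R$, we have $\frac\lambda2HH^\top\preceq\mathbb E_THq_tq_t^\top H^\top\preceq2Q$. Thus $|Q^{-1/2}c_t|\le2\sqrt{K/\lambda}+1\le3\sqrt{K/\lambda}$ on $T$, and $T$ is retained. At the end, $\mathcal R\setminus T$ contributes at most $(9K\delta/\lambda)Q\preceq Q/2$ to $Q$. The remaining terms contribute at most $3\eta^2I+2KHH^\top$. ∎

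The next state is
$$S'=\tfrac12(I+S)+S^{1/2}\Delta S^{1/2},\qquad B'=(S^{1/2}U)\circ Q^{1/2}, \tag{6}$$
where $\Delta=2\,\mathbb E_J\rho_t\rho_t^\top+2\kappa\eta^2UU^\top$.

**Proposition 3.9.** *For a valid balanced state there is a typical $T\subseteq J$ on which $|c_t-Hq_t|\le\eta$. The state $(S',B')$ is valid, and $\operatorname{tr}\Delta\lesssim\theta^2$.*

*Proof.* Start with the set of Prop. 3.6. Since $c_t-Hq_t=U^*Y_t$, (4) and Markov's inequality give $|c_t-Hq_t|\le\eta=\Lambda^C\theta$ after discarding at most $\delta'N/5$ more times. On the remaining set,
$$\rho_t=v_t+(\tilde A-U\circ H)(q_t)x_t-U(c_t-Hq_t)x_t$$
has mean square $\lesssim\theta^2$, by (2) and Lemmas 3.4 and 3.7. Discarding at most another $\delta'N/5$ times ensures $|\rho_t|\le\eta'=\Lambda^C\theta$. The resulting set $T$ is typical.

Put $G'=Q^{-1/2}H$. Lemma 3.8 gives $\|G'\|\le2/\sqrt\lambda$. Moreover,
$$W(y_t-B'(G'q_t)x_t)=\rho_t+U(c_t-Hq_t)x_t.$$
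By (2), the second moment of these vectors on $T$ is at most $\Delta$. Validity follows because $S'-I\succeq S^{1/2}\Delta S^{1/2}$. Finally, $\operatorname{tr}\Delta\le2\eta'^2+2K\kappa\eta^2$. ∎

The new typical set is cut out of $T_0$ afresh, so discarded times do not accumulate.

### 3.5 Analysis of the Algorithm

#### 3.5.1 Soundness

**Theorem 3.10.** *Suppose that $d_0\le\Lambda^C$. When Algo. 1 returns, there are $r_0\le\Lambda^{O(1)}$, a matrix $H$ and an orthogonal projection $P$ with $\dim\ker P\le r_0$ such that:*

*(i) $|c_t-Hq_t|\le r_0$ on a subset of $J$ omitting at most $\delta N$ times;*

*(ii) $\|P(A(p)-\hat A(Hp))\|_F\le r_0|p|$ and $\|P\hat A(p)\|_F\le2|p|$ for all $p$;*

*(iii) $|P(y_t-\hat A(c_t)x_t)|\le r_0$ for all $t\in J$.*

*Proof.* By Props. 3.5 and 3.9, every state is valid. At termination $\theta^2\le1+d_0$, and $S$ has at most $2d_0$ eigenvalues above $2$. Let $\ker P$ be spanned by their eigenvectors and the columns of $A-S^{1/2}\tilde A$. By Lemma 3.4, its dimension is at most $2d_0+s$. We have $PA=PS^{1/2}\tilde A$ and $\|PS^{1/2}\|\le\sqrt2$. Now (i) follows from Prop. 3.9, (ii) from Lemma 3.7, and (iii) from the definition of $J$. ∎

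#### 3.5.2 Termination and Complexity

**Theorem 3.11.** *For suitable $\beta,d_0\le\Lambda^C$, the total number of rounds and balancing steps is $O(m\log(2+\mathbb E|y_t|^2)+\beta K)$.*

*Proof.* We bound the change of $\Psi$ under (6). By Prop. 3.9, $\operatorname{tr}\Delta\le\Lambda^{C_1}(1+d/\beta)$, where $C_1$ does not depend on $\beta$. Choose $\beta=\max(4\Lambda^{C_1},40K\kappa/\delta')$. The inequality $\log\det X\le\operatorname{tr}(X-I)$ gives
$$\log\det S'-\log\det S\le\operatorname{tr}\Delta-d/2\le\Lambda^{C_1}-d/4.$$

Let $\Gamma'$ belong to the new state. Since $S'\succeq S/2$, we have $\Gamma'\preceq2(I+Q)$. Also,
$$H^\top H\preceq\tilde A^*\tilde A\preceq2G^\top\Gamma G+2\|D\|_F^2I.$$
Together with Lemma 3.8 and $\Gamma\succeq I$, this shows that the $j$th eigenvalue of $\Gamma'$ is at most $\Lambda^{C_2}(1+d)$ times that of $\Gamma$. Therefore
$$\Psi'-\Psi\le\Lambda^{C_1}-d/4+2\beta K^2\log\bigl(\Lambda^{C_2}(1+d)\bigr).$$
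If $d_0$ is a sufficiently large power of $\Lambda$, this is at most $-\beta K-1$ for every $d>d_0$.

Each update, combined with the last step of the following call to Balance, thus lowers $\Psi$ by at least $1$. So does every other balancing step, except the last one of the first call. Initially $\Psi\le m\log(1+\mathbb E|y_t|^2)$, and $\Psi$ is never negative. ∎

### 3.6 Recovering Flags and Matrices

It remains to undo the unknown matrix $H$. Appendix B proves the following lemma.

**Lemma 3.12.** *Let $\epsilon=(\lambda/2K)^C$ and assume (F1). Suppose that $|c_t-Hq_t|\le r_0$ at all but $\epsilon N$ times, and that the least singular value of $H$ is at least $r_0/\epsilon$. With probability $0.99$, one can compute in polynomial time a matrix $V$ such that, up to a fixed relabeling, $\operatorname{sign}(VHp)=q$ whenever $q\in\{-1,1\}^K$ and $|p-q|\le\frac12$.*

*Proof of Theorem 2.4.* Each round takes polynomial time, so Theorem 3.11 bounds the running time. For (a), take $\hat M_t=\hat A(c_t)$ and apply Theorem 3.10.

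For (b), we first extend the rank margin to $A_0$. By (F2), the known number $\Omega=e^{\ell/2}((\mathbb E|y_t|^2)^{1/2}+1)$ is at least $\|A\|_F$, and hence at least $\mu_r$. Replace $y_t$ by $(y_t,\Omega x_t)$. This *padding* appends $\Omega I$ to $A_0$ and zeros to the other matrices.

Write $p=(p_0,p')$. Since $n>r$, the distance from the padded $A(p)$ to the matrices of rank at most $r$ is at least
$$\max\{\Omega|p_0|,\ \mu_r|p'|-\Omega|p_0|\}\ge\mu_r|p|/3. \tag{7}$$
Run Algo. 1 on the padded data. Theorem 3.10(ii) and (7) give $2|Hp|\ge(r/3-r_0)|p|$. If $r$ is a sufficiently large power of $\Lambda$, Lemma 3.12 applies. Then $\hat q_t=\operatorname{sign}(Vc_t)$ is correct wherever (i) holds.

For (c), put $\hat z_t=\hat q_t\otimes x_t$. Minimize $\mathbb E|y_t-A'\hat z_t|$ over $A'$ to within $\sigma$, using the original outputs. Let $F=A'-A$, and let $T$ be the set of correctly decoded times. Comparing with $A$ gives
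$$\mathbb E_T|Fz_t|\le3\sigma+\mathbb E_{T^c}|F\hat z_t|.$$
By (2) and Cauchy–Schwarz, both $\mathbb E_{T^c}|F\hat z_t|$ and $\mathbb E_{T^c}|Fz_t|$ are at most $\sqrt{K\kappa\delta}\,\|F\|_F$. The hypothesis, applied to each row of $F$, and Minkowski's inequality give $\mathbb E|Fz_t|\ge\chi\|F\|_F$. Hence $\frac\chi2\|F\|_F\le3\sigma$. ∎

*Remark 2 (General Switched Systems).* Secs. 3.1–3.5 use only $|q_t|^2\le K$, $\mathbb Eq_tq_t^\top\succeq\lambda I$ and (F2). They therefore cover any switched or piecewise linear system with $K$ modes, each active at least $\lambda N/K$ times, for which (F2) holds. Take $q_t$ to be $\sqrt K$ times the indicator vector of the mode.

Suppose that all differences of modes are at Frobenius distance at least $r\sigma$ from rank $r$. By Theorem 3.10, all but $\delta N$ of the $c_t$ lie in $K$ balls of radius $r_0$ whose centers are more than $20r_0$ apart. Keep the points that have at least $\lambda N/(2K)$ points within distance $2r_0$, and link kept points within distance $6r_0$. The components identify the mode at all but $\delta N$ times, whatever the shape of the regions.

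## 4 APPLICATION TO RANDOM EXPERIMENTS

The three propositions below are proved in Appendix D. Appendix C deduces Theorem 2.5 from the first.

**Proposition 4.1 (Smoothed Inputs).** *Let the inputs be smoothed and $N\ge(2nKR/\lambda)^C$. With probability $0.99$, they are $(4+2\|\mathbb E\xi_t\xi_t^\top\|)$-exciting, and every flag sequence satisfying (F1) satisfies (F2) with $\ell=O(k+\log(1/\lambda))$.*

*One Trajectory.* Let $x_1=w_1$ and $x_{t+1}=A(q_t)x_t+e_t+w_{t+1}$, where $w_t$ is a known standard Gaussian probing signal. The flags and the disturbances $|e_t|\le1$ may depend arbitrarily on the present and past states. Then $y_t=x_{t+1}-w_{t+1}$ satisfies (1).

**Proposition 4.2.** *If $\|A(q)\|\le1-h$ for all flag vectors, with $h>0$, then these inputs are smoothed with $R=O(\sqrt n/h)$. For $N\ge n$, we have $\|\mathbb E\xi_t\xi_t^\top\|=O(k/h^2)$ with probability $0.99$.*

Thus Theorems 2.4 and 2.5 apply to one trajectory under any causal switching logic that satisfies (F1).

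*Guarded Systems.* Call unit guards *$\omega$-separated* if each is at distance at least $\omega\in(0,1]$ from the span of any two or fewer others.

**Proposition 4.3.** *For $\omega$-separated guards and $N\ge\operatorname{poly}(k/\omega)$ independent standard Gaussian inputs, (F1) holds with $\lambda=(\omega/2k)^C$, with probability $0.99$.*

**Corollary 4.4.** *Consider a GLS with $\omega$-separated guards, $\|A\|_F\le\gamma$ and $\mu_r\ge\mu>0$, where $r=\lceil(2k/\omega)^C\rceil$. From $N\ge\operatorname{poly}(n,k,1/\omega)$ noise-free Gaussian samples, with probability $0.9$, one can compute $A$ exactly, together with guards that reproduce every flag. The time is polynomial in $N,m,n,\log(\gamma/\mu)$.*

*Proof.* Theorem 2.5 with $\xi_t=0$ gives $A$ and all flags. With probability $0.99$, all ratios $|g_i^\top x_t|/|x_t|$ are at least $1/\operatorname{poly}(N)$. The perceptron algorithm then finds consistent guards in polynomial time. ∎

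## 5 CONCLUSION

On exciting data, flagged and guarded linear systems of high rank can be identified in time polynomial in the dimension and the number of flags, without a model of the switching logic. For $\kappa$, $\ell$, $1/\lambda$ and $1/\delta$ polynomial in $k$, the rank needed for recovery with noise lies between $\Omega(k/\log k)$ and $k^{O(1)}$. Closing this gap remains open. So does the extension to trajectories excited only by unobserved process noise.

## A PROOF OF LEMMA 3.2

Let $T$ be large. Put $\Theta=\mathbb E_Tq_tq_t^\top$ and $\tilde z_t=(\Theta^{-1}q_t)\otimes u_t$. Then
$$M:=\mathbb E_Tz_t\tilde z_t^\top=I+\mathbb E_T(q_tq_t^\top\Theta^{-1})\otimes\Xi_t.$$
Each of the $K^2$ blocks of $M-I$ has the form $\mathbb E_Tf_t\Xi_t$ with $|f_t|\le2K/\lambda$. By Def. 2.1 and duality, its Frobenius norm is at most $2K\sqrt\kappa/\lambda$. Hence $\|M-I\|_F^2\le s/4$.

For unit $v$, we have $\mathbb E_T(v^\top\tilde z_t)^2\le4K\kappa/\lambda^2$. So $v^\top\Sigma_Tv<\tau$ implies $|v^\top Mv|\le\frac12$. In an eigenbasis of $\Sigma_T$, each eigenvalue below $\tau$ thus gives a diagonal entry of $M-I$ of modulus at least $\frac12$. There are at most $s$ such eigenvalues.

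Let $f(T)$ be the product of $\min(l/\tau,1)$ over the eigenvalues $l$ of $\Sigma_T$. By (F2), $e^{-s\ell}\le f(T)\le1$ for large $T$. By interlacing, $f(T)$ is the minimum determinant of a compression of $\Sigma_T/\tau$ to a subspace, with value $1$ for the zero subspace.

Start with $T_0=[N]$. Whenever some $T\subseteq T_0$ with $|T_0\setminus T|\le\delta'N$ has $v^\top\Sigma_Tv<\alpha v^\top\Sigma_{T_0}v$ for some $v$, replace $T_0$ by $T$.

To analyze a replacement, compress both matrices to the span of $v$ and the eigenvectors of $\Sigma_{T_0}$ with eigenvalues below $\tau$. Since $\Sigma_T\preceq\Sigma_{T_0}\preceq K\kappa I$, we get
$$f(T)\le\alpha\,(K\kappa/\tau)\,f(T_0)=f(T_0)/3.$$
After $\lfloor s\ell\rfloor+1$ replacements, the set would omit at most $\delta N/2$ times and would still be large. It would also have $f<e^{-s\ell}$, which is impossible. So the process stops earlier, at the required set. ∎

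## B PROOF OF LEMMA 3.12

Call a quantity *bounded* if it is at most $(2K/\lambda)^{O(1)}$, and *small* if it is at most $\epsilon(2K/\lambda)^{O(1)}$. The exponents are absolute, and the exponent in $\epsilon$ is chosen last.

Run Whiten with $\eta=r_0$. By Lemma 3.8, $G=Q^{-1/2}H$ and its inverse are bounded. Put $\hat c_t=Q^{-1/2}c_t$ if its squared norm is at most $9K/\lambda$, and $\hat c_t=0$ otherwise. All $\hat c_t$ are bounded, and $\hat c_t-Gq_t$ is small at all but $\epsilon N$ times.

For symmetric $K\times K$ matrices $X$, consider the empirical variances of $q_t^\top G^\top XGq_t$ and of $\hat c_t^\top X\hat c_t$. These are quadratic forms in $X$, and their difference is small. By (F1), the first has the $K$-dimensional kernel
$$\mathcal N=\{X:G^\top XG\text{ is diagonal}\},$$
and its other eigenvalues have bounded inverses. By the Davis–Kahan theorem [7], a spectral projection moves by at most a constant times the perturbation divided by the spectral gap. Hence the span $\hat{\mathcal N}$ of the bottom $K$ eigenvectors of the second form is at small distance from $\mathcal N$.

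A bounded multiple of $(GG^\top)^{-1}$ lies in $\mathcal N$ and dominates $3I$. Semidefinite programming therefore finds a bounded $X_0\in\hat{\mathcal N}$ with $X_0\succeq I$. Its projection $X_1$ onto $\mathcal N$ is at small distance from $X_0$. The diagonal matrix $D_1=G^\top X_1G$ is positive definite, and it is bounded together with its inverse. The matrix $O=X_1^{1/2}GD_1^{-1/2}$ is orthogonal, and
$$X_1^{-1/2}\mathcal NX_1^{-1/2}=\{ODO^\top:D\text{ diagonal}\}.$$

The projection of a standard Gaussian symmetric matrix onto this space has independent standard Gaussian eigenvalues. With probability $0.99$, they are $1/(200K^2)$ apart and the Gaussian matrix is bounded. Its projection onto the known space $X_0^{-1/2}\hat{\mathcal N}X_0^{-1/2}$ then differs by a small amount. By [7], the eigenvector matrix $\hat O$ of the latter projection is at small distance from $O$, up to a signed permutation.

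Set $V=\hat O^\top X_0^{1/2}Q^{-1/2}$. Up to that signed permutation, $VH-D_1^{1/2}$ is small, which gives the sign property. Finally, (F1) implies $|\mathbb Eq_{t,i}|\le1-\lambda$ for $i\ge1$. The constant coordinate and its sign are therefore recognized from the decoded averages. ∎

## C PROOF OF THEOREM 2.5

By Prop. 4.1, the data are exciting. Let $r_1$ be the threshold of Theorem 2.4 for $\delta=\lambda/(4K)$, and choose the exponent so that $r\ge K(r_1+2)$. Scale the outputs so that $\gamma=1$, and pad with $\Omega=1$. By (7), $A(p)$ has at least $r$ singular values of size at least $\mu'=\mu/(3\sqrt n)$, for every unit $p\in\mathbb R^K$.

*General position.* By Markov's inequality, with probability $0.995$ the matrix of all vectors $A_ix_t$ has norm at most some known $L=\operatorname{poly}(N)\ge1$. Because of the padding, this also gives $|x_t|\le L$.

Fix $r_1+1$ times and one time $t$ among them. Let $\Pi$ project orthogonally to the vectors $A_ix_j$ of the earlier chosen times $j$. It is independent of $w_t$. For fixed unit $p$, the matrix $\Pi A(p)$ has $2K$ singular values of size at least $\mu'$. Hence $|\Pi A(p)x_t|\le2\epsilon$ has probability at most $(2\epsilon/\mu')^{2K}$.

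Take a union bound over an $(\epsilon/L)$-net of size $(3L/\epsilon)^K$ and over all choices of times. Outside an event of probability
$$(r_1+1)N^{r_1+1}(12L\epsilon/\mu'^2)^K,$$
we obtain $|\Pi A(p)x_t|\ge\epsilon$ for every unit $p$ and every choice. Choose $\epsilon<1$ to make this probability $0.005$. The Gram determinant of the $K(r_1+1)$ vectors $A_ix_t$ is then at least $\epsilon^{2K(r_1+1)}$. Consequently:

**(G)** For any $r_1+1$ times, the matrix with columns $A_ix_t$ has least singular value at least $\zeta=(\epsilon/L)^{K(r_1+1)}$.

*Few accepted times are wrong.* Run the algorithm of Theorem 2.4(b) with
$$\sigma=\min\{\mu/r_1,\ \zeta/(10r_1^2KL)\}.$$
The number $\log(1/\sigma)$ is polynomially bounded, and so is the running time.

Suppose that $t\in J$ and $\hat q_t\ne q_t$. By Lemma 3.12, $p=H^{-1}c_t$ satisfies $|p-q_t|>\frac12$. In the present units, Theorem 3.10(ii) and (iii) give
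$$|PA(q_t-p)x_t|\le r_1\sigma(1+L|p|).$$
The unit vector $p_t=(q_t-p)/|q_t-p|$ thus satisfies $|PA(p_t)x_t|\le5r_1\sigma\sqrt KL$.

If there were $r_1+1$ such times, some unit combination of the vectors $A(p_t)x_t$ would have no component in $\ker P$. Its norm would be below $\zeta$, contradicting (G). So at most $r_1$ times in $J$ are wrong.

*Removing the wrong times.* By (G), the errors $y_t-A\hat z_t=A(q_t-\hat q_t)x_t$ at the wrong times are linearly independent. At the other times they vanish. Hence no linear relation among the vectors $(\hat z_t,y_t)$, $t\in J$, involves a wrong time.

Delete every time that takes part in no such relation. These vectors span a space of dimension at most $Kn+r_1$, so at most $Kn+r_1\le\lambda N/(4K)$ times are deleted. The remaining set is large and correctly decoded. By (F2), the equations $y_t=A\hat z_t$ on this set determine $A$. By (G), each equation $y_t=\sum_iq_{t,i}A_ix_t$ then determines $q_t$. The total failure probability is at most $0.03$. ∎

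## D PROOFS FOR SECTION 4

*Proof of Proposition 4.1.* Take $u_t=w_t$. Then
$$\langle\Xi_t,X\rangle=\xi_t^\top Xw_t+(w_t^\top Xw_t-\operatorname{tr}X)$$
has conditional second moment at most $|X^\top\xi_t|^2+2\|X\|_F^2$. The matrices $\operatorname{vec}\Xi_t(\operatorname{vec}\Xi_t)^\top$ and $w_tw_t^\top$, minus their conditional expectations, are martingale differences with second moments $\operatorname{poly}(n,R)$. By Chebyshev's inequality, their averages have Frobenius norm at most $1$ with probability $0.995$. This proves the claim on the inputs.

For (F2), fix a unit $v=(v_0,\dots,v_k)\in\mathbb R^{Kn}$. Put $v(q)=\sum_iq_iv_i$ and $\epsilon=2^{-k}\lambda^{3/2}/(32K)$. Call $t$ *thin* if some flag vector $q$ has $|v(q)|^2\ge\lambda/4$ and $|v(q)^\top x_t|\le\epsilon$. The conditional probability that $t$ is thin is at most $\lambda/(16K)$. By Azuma's inequality, at most $\lambda N/(8K)$ times are thin, except with probability $e^{-\Omega(\lambda^2N/K^2)}$.

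With probability $0.998$, $\sqrt K\max_t|x_t|\le L$ for some $L=\operatorname{poly}(N)$. With the same probability, the bound on thin times holds throughout an $(\epsilon/2L)$-net of unit vectors, of size $(6L/\epsilon)^{Kn}$.

Now take any flags satisfying (F1) and any large $T$. We have $\mathbb E_T|v(q_t)|^2\ge\lambda/2$ and $|v(q_t)|^2\le K$. So at least $\lambda N/(4K)$ times of $T$ have $|v(q_t)|^2\ge\lambda/4$. For $v$ in the net, at least $\lambda N/(8K)$ of them have $|v^\top z_t|>\epsilon$. Passing from the net to all unit vectors gives $\Sigma_T\succeq\frac{\lambda\epsilon^2}{32K}I$. ∎

*Proof of Proposition 4.2.* Here $\xi_1=0$ and $\xi_{t+1}=y_t$. The moment bound follows from $|x_{t+1}|\le(1-h)|x_t|+1+|w_{t+1}|$.

Fix a flag sequence and a unit vector $b$. The linear map from the forcing sequence to $(b^\top x_t)_{t\le N}$ has norm at most $1/h$ and rank at most $N$. The image of the disturbances has norm at most $\sqrt N/h$. By Gaussian concentration, the image of $w$ has norm at most $(\sqrt N+a)/h$, except with probability $e^{-a^2/2}$.

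Take $a=C\sqrt{kN}$ and a union bound over all $2^{kN}$ flag sequences and a $\frac12$-net of $5^n$ vectors $b$. This gives $\|\mathbb Ex_tx_t^\top\|=O(k/h^2)$. The same argument bounds $\|\mathbb Ew_tw_t^\top\|$, and $\xi_t=x_t-w_t$. ∎

*Proof of Proposition 4.3.* Let $f(q)=f_0+\sum_if_iq_i+\sum_{i<j}f_{ij}q_iq_j$, with indices in $[k]$. Let $\|f\|_2$ be the $L^2$ norm of $f(q(x))$ for Gaussian $x$. Fix $i<j$, and split $x=x^\parallel+x^\perp$ along $\operatorname{span}(g_i,g_j)$.

For every other guard $g_l$, the variable $g_l^\top x^\perp$ has standard deviation at least $\omega$. With probability at least $\frac12$, all these variables exceed $a=\omega/(2k)$ in modulus. The other flags are then constant on the disc $|x^\parallel|\le a$.

The four values of $(q_i,q_j)$ occupy sectors of this disc of angle at least $\omega$, each of Gaussian measure $\Omega(\omega a^2)$. The alternating sum of $f$ over the sectors is $4f_{ij}$, so $|f|\ge|f_{ij}|$ on one of them. Hence $|f_{ij}|\le(2k/\omega)^C\|f\|_2$.

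Subtract the quadratic part of $f$ and repeat the argument with one guard and two half-intervals. This bounds each $f_i$, and then $f_0$, in the same way. The second moment matrix of $\phi(q(x))$ therefore dominates $(\omega/2k)^CI$. Hoeffding's inequality, applied to its $O(k^4)$ entries, transfers half of this bound to the sample. ∎
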